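# Beyond Panel Averaging: Independence of Clones in Multi-Expert Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-to-defer (L2D) system gains nothing from a second copy of an expert, so the copy should not change what it learns. The decoupled surrogate of Montreuil et al. (2026) recovers every expert's utility and is unaffected when the whole panel is duplicated evenly. We ask whether any surrogate can recover the utilities while its choice of shared representation ignores *arbitrary* duplication.

For exact copies this is possible, at a quadratic price. With $J\ge9$ experts, every such surrogate must use at least $\binom J2$ statistics of expert correctness. A convex tree-based loss does it with $\binom{J+1}2$ statistics and has calibration constant $\sqrt2$.

For approximate copies it is impossible, whatever the loss and however many outputs it has. We show that robustness to them forces the suitably normalized surrogate Bayes risk never to increase when an expert is added. From this we determine exactly which utilities a robust surrogate can identify.

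## 1 Introduction

In L2D, a model either predicts a label or passes the input to one of $J$ experts (Madras et al., 2018; Mozannar and Sontag, 2020). The best decision depends on the class posterior $\eta_k(x)=\Pr(Y=k\mid X=x)$ and the expert utilities $\alpha_j(x)=\Pr(M_j=Y\mid X=x)$. Listing an expert twice does not change the best achievable risk, yet redundant experts can damage surrogate training (Liu et al., 2026).

Montreuil et al. (2026) address this with a *decoupled surrogate*: class cross-entropy plus $\lambda$ times the average of $J$ binary cross-entropies. It recovers $(\eta,\alpha)$. At fixed $\lambda$, averaging also makes it invariant when every expert is copied equally often, although its calibration constant $\max\{\sqrt2,\sqrt{2J/\lambda}\}$ then grows with $J$.

Panels need not be redundant so evenly. A pool may hold many variants of one model and a single specialist. When the heads share a trunk, the variants can outweigh the specialist in deciding which features are kept.

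Of the six surrogates compared by Montreuil et al., four determine all the utilities. The other two, PiCCE and Mao25, turn out to be exactly those that uneven duplication cannot influence. We ask whether this division is forced.

**Contributions.**

- We prove that a surrogate which recovers the utilities and ignores exact copies needs at least $\binom J2$ statistics of expert correctness. Reweighting or reparameterizing $J$ binary targets is therefore not enough (Theorem 6).
- We match this bound to leading order with a convex surrogate. It has exact recovery, invariance under all duplications, and calibration constant $\sqrt2$ simultaneously (Theorem 9).
- We prove that no surrogate both recovers the utilities and is robust to approximate copies. We also characterize the utilities that a robust surrogate can identify (Theorems 11 and 13, Corollary 14).

## 2 Related Work

**Surrogate design and redundancy.** The baselines considered here are additive cross-entropy (Add. CE; Mozannar and Sontag, 2020), one-vs-all (OvA; Verma et al., 2023), asymmetric softmax (A-SM; Cao et al., 2023), the linear loss of Mao et al. (2025), called Mao25, and PiCCE (Liu et al., 2026). The closest earlier result is the even-duplication identity of Montreuil et al. (2026). Convex calibration dimension (Ramaswamy and Agarwal, 2016) measures the size needed for consistency. That size is linear in $J$ here, so our quadratic bound is a cost of invariance.

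**Clones.** Independence of clones originates in voting (Tideman, 1987), where approximate clones are also studied (Delemazure, 2026). Balduzzi et al. (2018), Procaccia et al. (2025), and Berriaud and Wattenhofer (2026) obtain exact or approximate versions by computing weights from an entire collection. We study what a loss evaluated one sample at a time can achieve.

**Tools.** Nguyen et al. (2009) and Duchi et al. (2018) show that two losses rank all representations alike exactly when their Bayes risks are affinely related. Lemma 3 applies their principle across panel sizes. The expert term in Section 5 is the optimized tree-reweighted bound of Wainwright et al. (2005), which rests on the trees of Chow and Liu (1968). Wainwright (2006) used such bounds as surrogate likelihoods. Our contribution there is the invariance, the deferral guarantee, and near-optimality in size. Definition 12 is analogous to the notion of a core of a valued structure (Carbonnel et al., 2022).

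## 3 Preliminaries

**Outcomes and clonings.** Fix $K\ge2$ classes and let $t_j=\mathbf 1\{m_j=y\}$. An outcome is $o=(y,t)\in O_J=[K]\times\{0,1\}^J$, and $\Delta_J$ is the set of laws on $O_J$. A law $P$ has label marginal $\eta(P)$ and utilities $\alpha_j(P)=\mathbb E_Pt_j$. The defer loss is the error indicator of the chosen class or expert. Its least expected value is
$$H_\perp(P)=1-\max\{\max_k\eta_k,\max_j\alpha_j\}.$$

For $\varphi:[k]\to[J]$, write $o\circ\varphi=(y,t_{\varphi(1)},\dots,t_{\varphi(k)})$, and let $P^\varphi$ be its law. When $\varphi$ is onto, $P^\varphi$ is a *cloning* of $P$. Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, and $h$ is binary entropy.

**Surrogates.** A surrogate $\Phi$ consists of one loss $\Phi_J:\mathcal V_J\times O_J\to\mathbb R$ for each $J\ge1$. Each loss is bounded below, and the output sets $\mathcal V_J$ are arbitrary. The *Bayes risk* is
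$$H(P)=\inf_{v\in\mathcal V_J}\mathbb E_P\Phi_J(v;o).$$
It is concave and upper semicontinuous on a polytope, hence continuous (Rockafellar, 1970, Theorem 10.2). We call $\Phi$ *nontrivial* if $H$ is not affine on $\Delta_1$. Our negative results also cover losses that read the raw predictions $m_j$: restrict them by setting every wrong prediction to $y+1 \bmod K$.

If $H$ is affine on a segment $[P,Q]$, every minimizer or minimizing sequence for the midpoint is also one for both endpoints. No rule for reading off $\alpha_j$ can then be correct at both, unless the two values agree. The following condition is therefore necessary for exact recovery.

**Definition 1 (Recovery).** $\Phi$ *identifies* $\alpha_j$ at $P$ if $H$ is not affine on any segment $[P,Q]$ with $\alpha_j(Q)\ne\alpha_j(P)$. It *recovers the utilities* if this holds for all $J$, $P$ and $j$.

Every surrogate that recovers the utilities is nontrivial.

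**Shared representations.** A *task* $D$ is a joint law of $(X,o)$, with $X$ in a standard Borel space. A *trunk* is a measurable function $z$ of $X$. Let $P_z$ be the conditional law of $o$ given $z(X)$. After optimizing unrestricted heads, the trunk has surrogate risk and defer risk
$$\mathcal E(z;D)=\mathbb E\,H(P_z),\qquad \mathcal E_\perp(z;D)=\mathbb E\,H_\perp(P_z).$$

**Definition 2 (Clone-proof surrogate).** $\Phi$ is *clone-proof* if, for all tasks $D$, trunks $z,z'$ and onto maps $\pi$,
$$\mathcal E(z;D)<\mathcal E(z';D)\quad\Longrightarrow\quad\mathcal E(z;D^\pi)<\mathcal E(z';D^\pi),$$
where $D^\pi$ is the law of $(X,o\circ\pi)$.

Replacing $\Phi_J$ by $c_J\Phi_J+\beta_J(o)$ with $c_J>0$ affects neither definition. We call the two surrogates *equivalent*.

**Lemma 3 (Normal form).** *A nontrivial surrogate is clone-proof if and only if it is equivalent to one satisfying*
$$H(P^\pi)=H(P)\quad\text{for all $P$ and all onto $\pi$}.\tag{1}$$
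*One may also require $H=0$ at point masses, and hence $H\ge0$.*

All proofs are in the appendices.

## 4 The Duplication Mismatch

### 4.1 Why Averaging Fails

Let $X=(X_1,X_2)$ be two independent fair bits, and let $Y$ be uniform and independent of everything else. Two specialists have $t_1=X_1$ and $t_2=1-X_1$. A weak expert has $t_3=X_2\xi$, where $\xi$ is an unobserved independent fair bit. The trunk can keep only one coordinate of $X$.

**Proposition 4 (Seven copies suffice).** *Let the panel contain $r$ copies of the weak expert. For every $\lambda>0$, the decoupled surrogate selects $X_1$ when $r\le6$ and $X_2$ when $r\ge7$. These trunks have defer risks $0$ and $1/2$, respectively.*

### 4.2 Recovery Requires Quadratically Many Statistics

The failure comes from how little the loss reads about the experts.

**Definition 5 (Expert rank).** $\Phi_J$ has *expert rank* at most $d$ if
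$$\Phi_J(v;y,t)=\langle\theta_y(v),T_y(t)\rangle+a_y(v)+\beta(y,t)$$
for some maps $\theta_y,T_y$ with values in $\mathbb R^d$ and real functions $a_y,\beta$.

Expert rank does not depend on the parameterization. Add. CE, A-SM, OvA, Mao25 and the decoupled surrogate all have $T_y(t)=t$, so their rank is at most $J$.

**Theorem 6 (Quadratic lower bound).** *If $\Phi$ is clone-proof and recovers the utilities, then $\Phi_J$ has expert rank at least $\binom J2$ for every $J\ge9$.*

No convexity is assumed. The Bayes rule uses only the $J$ marginal utilities, but a surrogate cannot estimate them in a clone-proof way without also reading the dependence between experts.

## 5 The Tree Surrogate

### 5.1 Formulation and Prediction

The idea is to charge each expert only for the uncertainty that remains after another expert has been observed. A copy is then free.

Let $T(t)=\big((t_j)_j,(t_it_j)_{i<j}\big)$. Let $\mathbb L$ be the polytope of vectors $\mu=((\mu_j),(\mu_{ij}))$ with $\mu_j\in[0,1]$ for which every table
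$$(\mu_{ij},\ \mu_i-\mu_{ij},\ \mu_j-\mu_{ij},\ 1-\mu_i-\mu_j+\mu_{ij})$$
is nonnegative. Write $I_{ij}(\mu)$ for the mutual information of this table. With $\tau$ ranging over spanning trees on $[J]$, set
$$G(\mu)=\sum_jh(\mu_j)-\max_\tau\sum_{ij\in\tau}I_{ij}(\mu),\qquad A(\theta)=\max_{\mu\in\mathbb L}\{\langle\theta,\mu\rangle+G(\mu)\}.\tag{2}$$

**Definition 7 (Tree surrogate).** For $w\in\mathbb R^K$, $p=\operatorname{softmax}(w)$ and $\theta\in\mathbb R^{J(J+1)/2}$,
$$\Phi^{\rm tree}(w,\theta;y,t)=-\log p_y+A(\theta)-\langle\theta,T(t)\rangle.$$

The utility estimate $u_j$ is the coordinate $\mu_j$ of a maximizer in (2). The policy $f_{p,u}$ takes the action with the largest entry of $(p,u)$.

Evaluating $G$ takes one maximum spanning tree computation. Evaluating $A$ is a concave maximization with $O(J^2)$ variables and constraints.

### 5.2 Gradient Structure

**Proposition 8 (Per-sample geometry).** *The tree surrogate is convex in $(w,\theta)$, each $u_j$ is uniquely determined, and*
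$$\frac{\partial\Phi^{\rm tree}}{\partial w_k}=p_k-\mathbf 1\{k=y\},\qquad\frac{\partial\Phi^{\rm tree}}{\partial\theta_j}=u_j-t_j.$$
*When all pair scores $\theta_{ij}$ are zero, it equals the decoupled surrogate with $\lambda=J$.*

The class gradient thus contains no expert term, and gradient descent never lowers the score $\theta_j$ of a correct expert.

### 5.3 Consistency and Clone-Proofness

**Theorem 9 (Guarantees of the tree surrogate).** *The tree surrogate is clone-proof and has expert rank at most $\binom{J+1}2$. For every $P$,*
$$\mathbb E_P\Phi^{\rm tree}-H(P)\ge2\|p-\eta\|_\infty^2+2\|u-\alpha\|_\infty^2.\tag{3}$$
*It therefore recovers the utilities. For every task and all measurable score maps,*
$$\mathcal E_\perp(f_{p,u})-\mathcal E_\perp^\star\le\sqrt2\,\sqrt{\mathcal E_{\rm tree}(w,\theta)-\mathcal E_{\rm tree}^\star},$$
*where $\mathcal E_\perp(f_{p,u})$ and $\mathcal E_{\rm tree}(w,\theta)$ are population risks and stars denote their infima.*

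The least expert rank compatible with recovery and clone-proofness is consequently $J^2/2+O(J)$.

## 6 Approximate Clones

### 6.1 Robustness Forces Monotonicity

Variants of one model rarely agree on every sample. An *$\varepsilon$-extension* of a task keeps the law of $(X,o)$ and appends any finite number of experts. Each new expert $i$ must have an original expert $\rho(i)$ such that
$$\Pr(t_i\ne t_{\rho(i)}\mid X)\le\varepsilon\quad\text{almost surely}.$$
Such an extension changes the defer risk of every trunk by at most $\varepsilon$.

**Definition 10 (Clone-robust surrogate).** A clone-proof surrogate is *clone-robust* if, whenever $\mathcal E(z;D)<\mathcal E(z';D)$, there is an $\varepsilon>0$ such that the inequality holds for every $\varepsilon$-extension of $D$.

The tolerance may depend on the task and both trunks. The defer loss itself meets this requirement.

**Theorem 11 (Monotonicity).** *Every nontrivial clone-robust surrogate is equivalent to one that satisfies (1) and*
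$$H(P)\le H(P^\varphi)\quad\text{for every }P\in\Delta_J\text{ and every }\varphi:[k]\to[J].\tag{4}$$

A condition on near-copies thus constrains the effect of adding *any* expert. The reason is that an arbitrary expert can be hidden among $N$ near-copies of an existing one: on each sample, a random one of the $N$ gives the hidden expert's answer. By concavity, hiding cannot lower the Bayes risk. The main work is to show that the noise introduced by hiding can be absorbed into a term independent of the scores.

### 6.2 Which Utilities Survive

**Definition 12 (Redundant expert).** Expert $j$ is *redundant* under $P$ if
$$P\in\operatorname{conv}\{P^\varphi:\ \varphi:[J]\to[J]\setminus\{j\}\}.$$

In words, the whole panel can be reproduced in law by repeating the answers of randomly chosen experts other than $j$. Three cases illustrate the definition.

- An exact duplicate is redundant.
- In the nested panels of Montreuil et al. (2026), $t_j=\mathbf 1\{U\le\alpha_j\}$ for one uniform $U$ independent of the label. Every expert except the best and the worst is redundant.
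- Under a law with full support, no expert is redundant.

**Theorem 13 (Exact limits of robust recovery).**

*(a) Suppose $j$ is redundant under $P$ and the utilities under $P$ are not all equal. Then no nontrivial clone-robust surrogate identifies $\alpha_j$ at $P$.*

*(b) There is a single clone-robust, Bayes-consistent surrogate that identifies $\alpha_j$ at $P$ whenever $j$ is not redundant under $P$.*

On the nested panel with 24 experts, a robust surrogate can therefore identify only two utilities. A surrogate that identifies more can be misled by near-copies, and the next result shows that this can cost accuracy.

**Corollary 14 (Impossibility).** *No surrogate is clone-robust and recovers the utilities. Moreover, if $\Phi$ is clone-proof and recovers the utilities, there are a task $D$, trunks $z,z'$ and a constant $c>0$ with the following properties. On $D$, $\Phi$ strictly prefers $z$. For every $\varepsilon>0$, it strictly prefers $z'$ on some $\varepsilon$-extension $D'$, although*
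$$\mathcal E_\perp(z';D')\ge\mathcal E_\perp(z;D')+c.$$

**Synthesis.** The table collects the results. The baseline entries are verified in Appendix B.3.

| Surrogate | Utilities identified | Clone-proof | Clone-robust |
|---|---|---|---|
| Add. CE, A-SM, OvA, decoupled | all | no | no |
| PiCCE | not all | yes | not examined |
| Mao25 | not all | yes | yes |
| Tree | all | yes | no |
| Theorem 13(b) | all non-redundant ones | yes | yes |

## 7 Conclusion

Averaging expert losses protects a shared representation only against even duplication. Protection against all exact copies is compatible with utility recovery, and requires $J^2/2+O(J)$ statistics. Protection against approximate copies requires giving up the utilities of redundant experts, and no others.

## References

- Balduzzi, Tuyls, Perolat, Graepel (2018). Re-evaluating evaluation. *NeurIPS*.
- Berriaud, Wattenhofer (2026). Clone-robust weights in metric spaces. *AAMAS*. arXiv:2502.03576.
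- Cao, Mozannar, Feng, Wei, An (2023). In defense of softmax parametrization for calibrated and consistent learning to defer. *NeurIPS*.
- Carbonnel, Romero, Živný (2022). The complexity of general-valued constraint satisfaction problems seen from the other side. *SIAM J. Comput.*
- Chow, Liu (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*.
- Delemazure (2026). Independence of approximate clones. arXiv:2601.20779.
- Duchi, Khosravi, Ruan (2018). Multiclass classification, information, divergence and surrogate risk. *Ann. Statist.*
- Liu, Cao, Feng, An, Ong (2026). When more experts hurt: Underfitting in multi-expert learning to defer. arXiv:2602.17144.
- Madras, Pitassi, Zemel (2018). Predict responsibly. *NeurIPS*.
- Mao, Mohri, Zhong (2025). Mastering multiple-expert routing. *ICML*.
- Montreuil, Carlier, Ng, Ooi (2026). Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414.
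- Mozannar, Sontag (2020). Consistent estimators for learning to defer to an expert. *ICML*.
- Nguyen, Wainwright, Jordan (2009). On surrogate loss functions and $f$-divergences. *Ann. Statist.*
- Procaccia, Schiffer, Zhang (2025). Clone-robust AI alignment. arXiv:2501.09254.
- Ramaswamy, Agarwal (2016). Convex calibration dimension for multiclass loss matrices. *JMLR*.
- Rasala (1977). On the minimal degrees of characters of $S_n$. *J. Algebra*.
- Rockafellar (1970). *Convex Analysis*. Princeton.
- Sagan (2001). *The Symmetric Group*. Springer.
- Tideman (1987). Independence of clones as a criterion for voting rules. *Soc. Choice Welf.*
- Verma, Barrejón, Nalisnick (2023). Learning to defer to multiple experts. *AISTATS*.
- Wainwright (2006). Estimating the "wrong" graphical model. *JMLR*.
- Wainwright, Jaakkola, Willsky (2005). A new class of upper bounds on the log partition function. *IEEE Trans. Inf. Theory*.

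## A Proof of Lemma 3

Identity (1) gives $\mathcal E(z;D^\pi)=\mathcal E(z;D)$, which proves sufficiency. For necessity, first subtract $H(\delta_o)$ from $\Phi_J(v;o)$, so that $H$ vanishes at point masses.

**Realizing comparisons.** Let $\mathcal M$ be the vector space of finitely supported signed measures $\sigma$ on $\Delta_J$ with $\sum_P\sigma(P)P=0$. For a function $F$ on $\Delta_J$, write $\sigma F=\sum_P\sigma(P)F(P)$. A nonzero $\sigma\in\mathcal M$ equals $s(\sigma_+-\sigma_-)$, where $s>0$ and $\sigma_\pm$ are probability measures with a common barycenter $\bar P$.

Draw $o\sim\bar P$. Given $o$, draw $Z_+$ and $Z_-$ independently with
$$\Pr(Z_\pm=P\mid o)=\sigma_\pm(P)P(o)/\bar P(o).$$
Then $Z_\pm\sim\sigma_\pm$, and $o$ has law $P$ given $Z_\pm=P$. For the task with $X=(Z_+,Z_-)$, the two coordinate trunks therefore satisfy
$$\mathbb EF(P_{z_+})-\mathbb EF(P_{z_-})=\sigma F/s\quad\text{for every }F.\tag{5}$$

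**Proportionality.** Suppose $H\not\equiv0$ on $\Delta_J$. Let $\pi$ be onto $[J]$ and put $H'(P)=H(P^\pi)$. By (5) and clone-proofness, $\sigma H>0$ implies $\sigma H'>0$.

Let $\sigma_P\in\mathcal M$ be unit mass at $P$ minus the masses $P(o)$ at the points $\delta_o$. Then $\sigma_PH=H(P)$ and $\sigma_PH'=H'(P)$. In particular, some $\sigma_0$ has $\sigma_0H>0$.

If $\sigma H=0$, then $(\sigma_0+r\sigma)H'>0$ for every real $r$, so $\sigma H'=0$. The two linear functionals are thus positive multiples of each other. Evaluating them at $\sigma_P$ gives $H(P^\pi)=a_\pi H(P)$ with $a_\pi>0$.

**Fixing the scale.** Apply this to the map $[J]\to[1]$, and rescale $\Phi_J$ so that its factor is one. In particular, $H\not\equiv0$ on every $\Delta_J$. Choose $R\in\Delta_1$ with $H(R)\ne0$. For any onto $\pi$, taking $P$ to be a cloning of $R$ gives $H(R)=a_\pi H(R)$. Hence $a_\pi=1$. ∎

## B The Duplication Mismatch

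### B.1 Proof of Proposition 4

The decoupled Bayes risk is $\mathrm{Ent}(\eta)+\frac\lambda J\sum_jh(\alpha_j)$. Given $X_1$, the specialists are deterministic and the weak expert has utility $1/4$. Given $X_2$, both specialists have utility $1/2$ and the weak expert has utility $X_2/2$. Thus
$$\mathcal E(X_1)-\mathcal E(X_2)=\frac\lambda J\Big[r\,h(1/4)-(2+r/2)\log2\Big].$$
Since $h(1/4)/\log2=0.8112\ldots$, this is negative for $r\le6$ and positive for $r\ge7$. The trunk $X_1$ always reveals a correct specialist. Under $X_2$, the best action has accuracy $1/2$. ∎

### B.2 Proof of Theorem 6

Put $\Phi$ in normal form and fix the label $y=1$. Laws are now probability vectors on $\{0,1\}^J$. Let $d$ be the expert rank of $\Phi_J$.

**Flat directions.** Let $L_J$ consist of the vectors $\nu$ of total mass zero for which there is a number $c(\nu)$ such that
$$H(P+s\nu)=H(P)+s\,c(\nu)$$
whenever $P$ and $P+s\nu$ are laws.

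The set $L_J$ is a subspace and $c$ is linear. Closure under scaling is clear. If $\nu,\nu'\in L_J$, then at every fully supported law the derivative of $H$ along $\nu+\nu'$ is $c(\nu)+c(\nu')$. This proves the required identity on interior segments, and continuity extends it to the boundary.

Let $W=L_J^\perp$, viewed as a space of functions on the cube. It has three properties.

1. *$\dim W\le d+1$.* If $\nu$ is orthogonal to the constants and to the coordinates of $T_1$, then $\langle\nu,\Phi_J(v;1,\cdot)\rangle$ does not depend on $v$. Hence $\nu\in L_J$.
2. *$W$ contains $1,t_1,\dots,t_J$.* For $\nu\in L_J$, $H$ is affine on a segment in direction $\nu$ through the uniform law. Recovery forces $\langle\nu,t_j\rangle=0$.
3. *$W$, $L_J$ and $c$ are invariant under permutations of the experts.* This follows from (1).

**Representations of the symmetric group.** We use two known facts.

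By Young's rule (Sagan, 2001), the functions on the slice $\{t:\sum_jt_j=m\}$ decompose as $\bigoplus_{i=0}^{\min(m,J-m)}E_i$, where $E_i$ is the irreducible representation of shape $(J-i,i)$. The summands with $i\le1$ form the restrictions of affine functions.

For $J\ge9$, every irreducible representation other than the trivial one, the standard one and their sign twists has dimension at least $J(J-3)/2$ (Rasala, 1977).

If $W$ contains some $E_i$ with $i\ge2$, properties 1 and 2 give
$$d+1\ge J+1+J(J-3)/2,$$
which is the theorem. Suppose instead that it contains none. Then every function in $W$ is affine on each slice. We derive a contradiction.

**Parallelograms.** Let $s_1,\dots,s_4$ lie in one slice and satisfy $s_1+s_4=s_2+s_3$. The vector $\nu=\delta_{s_1}-\delta_{s_2}-\delta_{s_3}+\delta_{s_4}$ is orthogonal to $W$, so it belongs to $L_J$. Its average over all permutations is zero. Linearity and invariance give $c(\nu)=0$.

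**Seven experts.** Set $\gamma_0=(0,0,1)$, $\gamma_1=(0,1,0)$ and $\gamma_2=(1,1,0)$. Let $\delta_{il}$ be the point mass at $(\gamma_i,\gamma_l,0)\in\{0,1\}^7$. For $i,l\in\{1,2\}$, define
$$\nu_{il}=\delta_{il}-\delta_{i0}-\delta_{0l}+\delta_{00}.$$
Clone the seven experts with multiplicities
$$(1,1,i,\ 1,1,l,\ J-4-i-l).$$
These are positive because $J\ge9$, and they sum to $J$. The four patterns in $\nu_{il}$ become a parallelogram in the slice $m=i+l$. By (1), $\nu_{il}\in L_7$ with slope zero. The same then holds for
$$\nu_{22}-\nu_{21}-\nu_{12}+\nu_{11}=\delta_{22}-\delta_{21}-\delta_{12}+\delta_{11}.$$

Consider the laws
$$Q_0=\tfrac12(\delta_{11}+\delta_{22}),\quad Q_1=\tfrac12(\delta_{11}+\delta_{21}),\quad Q_2=\tfrac12(\delta_{12}+\delta_{22}).$$
The difference $Q_0-\frac12(Q_1+Q_2)$ is a multiple of the preceding direction, so $H(\frac12(Q_1+Q_2))=H(Q_0)$.

All three laws are clonings of one panel, consisting of an expert who is always right, one who is always wrong, and a fair coin. Hence $H(Q_0)=H(Q_1)=H(Q_2)$. By concavity, $H$ is constant on $[Q_1,Q_2]$. But $\alpha_4(Q_1)=0$ and $\alpha_4(Q_2)=1$, contradicting recovery. ∎

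### B.3 The Baselines

The optimal probabilities of A-SM, OvA and the decoupled surrogate are $(\eta,\alpha)$. Those of Add. CE are $(\eta,\alpha)/(1+\sum_j\alpha_j)$ (Montreuil et al., 2026). Each optimum is unique and determines $\alpha$. Since their ranks are at most $J$, Theorem 6 shows that none is clone-proof.

Mao25 has Bayes risk $H_\perp$, so it is clone-robust. With $q$ the softmax over all $K+J$ actions, the PiCCE loss is
$$-\log q_y-\mathbf 1\{t\ne0\}\log\max_{j:t_j=1}q_{K+j}.$$
Merging the masses of copies cannot increase this loss, and giving extra copies vanishing mass reproduces the original loss in the limit. Hence (1) holds.

When expert 1 is always right, neither Bayes risk depends on the other experts. So neither surrogate recovers the utilities.

## C The Tree Surrogate

### C.1 Concavity

Fix $j$ and root every spanning tree at $j$. Computing conditional entropies from the pair tables gives
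$$G(\mu)-h(\mu_j)=\min_\tau\sum_{i\ne j}\mathrm{Ent}_\mu(t_i\mid t_{\operatorname{parent}_\tau(i)}).$$
Conditional entropy is concave in the joint table, so the right side is concave. Since $h''\le-4$, the function $G(\mu)+2\mu_j^2$ is concave.

Let $\hat\mu$ maximize $F(\mu)=\langle\theta,\mu\rangle+G(\mu)$. For $\mu\in\mathbb L$ and $0<s<1$,
$$F(\hat\mu)\ge F((1-s)\hat\mu+s\mu)\ge(1-s)F(\hat\mu)+sF(\mu)+2s(1-s)(\hat\mu_j-\mu_j)^2.$$
Rearranging, dividing by $s$ and letting $s\to0$ gives
$$A(\theta)-\langle\theta,\mu\rangle-G(\mu)\ge2\max_j(\hat\mu_j-\mu_j)^2.\tag{6}$$

### C.2 Proof of Proposition 8

The function $A$ is a maximum of affine functions, so the loss is convex. By (6), all maximizers have the same coordinates $\mu_j$. The subdifferential of $A$ is the set of maximizers, so $\partial A/\partial\theta_j$ exists and equals $u_j$. The class derivative is that of cross-entropy.

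Finally, $G(\mu)\le\sum_jh(\mu_j)$, with equality when $\mu_{ij}=\mu_i\mu_j$ for all pairs. With zero pair scores, it follows that $A(\theta)=\sum_j\log(1+e^{\theta_j})$. ∎

### C.3 Proof of Theorem 9

The rank bound is immediate from Definition 7.

**Recovery and transfer.** Put $\mu^P=\mathbb E_PT(t)\in\mathbb L$. Since $G$ is continuous and concave on $\mathbb L$, biconjugation gives $\inf_\theta\{A(\theta)-\langle\theta,\mu^P\rangle\}=G(\mu^P)$. Therefore
$$H(P)=\mathrm{Ent}(\eta)+G(\mu^P).$$
The class excess is $\mathrm{KL}(\eta\|p)\ge2\|p-\eta\|_\infty^2$ by Pinsker's inequality. Together with (6), this proves (3). Two laws with a common minimizing sequence must then have the same utilities, which proves recovery.

Selecting the largest entry of $(p,u)$ has conditional defer regret at most $2\|(p,u)-(\eta,\alpha)\|_\infty$. By (3), this is at most the square root of twice the conditional surrogate excess. Choosing near-minimizers from a countable dense set of scores shows that $\mathcal E^\star_{\rm tree}=\mathbb EH(P_X)$. Jensen's inequality gives the population bound.

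**Clone-proofness.** The function $G$ is symmetric, so it suffices to add one copy $j'$ of an expert $j$. For every other expert $i$,
$$I_{jj'}=h(\alpha_j)\ge I_{ij'}=I_{ij}.$$
If a spanning tree omits $jj'$, replace the first edge on its path from $j'$ to $j$ by $jj'$. This does not reduce its weight, so some maximum tree contains $jj'$.

Contracting that edge gives a spanning tree on the original panel, and every such tree arises in this way. The maximum weight therefore increases by exactly $h(\alpha_j)$. So does the sum of marginal entropies. Hence (1) holds. ∎

## D Approximate Clones

### D.1 Proof of Theorem 11

Use the normal form, so that (1) holds, $H\ge0$, and $H$ vanishes at point masses. For a task $D$ with outcome law $\bar P$, define
$$\Gamma(D)=H(\bar P)-\mathbb EH(P_X)\ge0.$$

**Step 1: $\Gamma$ is stable.** *For every $D$ and $\zeta>0$, there is an $\varepsilon>0$ such that $|\Gamma(D')-\Gamma(D)|\le\zeta$ for all $\varepsilon$-extensions $D'$.*

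By nontriviality, some task $D_0$ with the same number of experts has $\Gamma(D_0)=g>0$: take $X=o\sim P_0$ with $H(P_0)>0$. Form a task that draws from $D$ with probability $s\in(0,1)$ and from $D_0$ otherwise.

Consider two trunks that both reveal the branch. The trunk $z$ also reveals the input on branch $D$, while $z'$ reveals it on branch $D_0$. Then
$$\mathcal E(z')-\mathcal E(z)=s(\Gamma(D)-r),\qquad r=(1-s)g/s.$$
The number $r$ can be any positive real.

Given an $\varepsilon$-extension $D'$, extend $D_0$ by exact copies using the same map $\rho$. This is an $\varepsilon$-extension of the combined task, and the difference becomes $s(\Gamma(D')-r)$. For $r\ne\Gamma(D)$, robustness preserves its sign when $\varepsilon$ is small. Apply this with $r=\Gamma(D)+\zeta$, and also with $r=\Gamma(D)-\zeta$ if that is positive.

**Step 2: hiding an expert.** Let $Q\in\Delta_{J+1}$ be the law of $(o,b)$, where $o\in O_J$ has law $P$ and $b$ is the last expert's correctness bit. Define $Q^{[N]}\in\Delta_{J+N}$ by replacing the last expert with a block of $N$ experts. One member, chosen uniformly and independently, has bit $b$. The others copy $t_1$.

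Conditionally on the chosen member, this law is a cloning of $Q$. Concavity gives
$$H(Q)\le H(Q^{[N]}).\tag{7}$$
The task with input $X=(o,b)\sim Q$ and outcome $o$ has $\Gamma=H(P)$. Appending the block is a $(1/N)$-extension of it. By Step 1,
$$H(Q^{[N]})-\sum_{o,b}Q(o,b)\,H\big(\delta_{(o,b)}^{[N]}\big)\longrightarrow H(P).\tag{8}$$

To describe the subtracted terms, fix $(y,b)$. Let $R_N$ be the law with label $y$, a first expert constantly equal to $1-b$, and a block of $N$ experts. One uniformly chosen member of the block, the *deviator*, equals $b$. The others equal $1-b$.

Put $\kappa_N(y,b)=H(R_N)$. Let $m_N(y,b)$ be the Bayes risk after adding to $R_N$ an expert constantly equal to $b$. By (1),
$$H\big(\delta_{(y,t,b)}^{[N]}\big)=\begin{cases}0,&t_1=b,\\ \kappa_N(y,b),&t_1=\dots=t_J=1-b,\\ m_N(y,b),&\text{otherwise.}\end{cases}\tag{9}$$

**Step 3: $\kappa_N$ converges.** Fix $(y,b)$ and $\zeta>0$. Apply Step 1 to the one-expert task with $X$ uniform on $[0,1]$ and constant outcome $(y,1-b)$. In an extension of this task, $X$ can index any finite mixture. We obtain an integer $n_0$ such that
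$$H\Big(\frac1M\sum_{a=1}^MQ_a\Big)\le\frac1M\sum_{a=1}^MH(Q_a)+\zeta\tag{10}$$
for all laws $Q_1,\dots,Q_M$ on a common panel with the following property. Under each $Q_a$, the label is $y$, the first expert equals $1-b$, and every other expert equals $b$ with probability at most $1/n_0$.

For $N\ge n$, the law $R_N$ is the average, over $n$-subsets of its block, of the laws whose deviator is uniform on that subset. Each of these is a cloning of $R_n$. Concavity gives $\kappa_n\le\kappa_N$, and (10) gives $\kappa_N\le\kappa_{n_0}+\zeta$ for $N\ge n_0$. Hence $\kappa_N$ increases to a finite limit $\kappa=\kappa(y,b)$.

**Step 4: $m_N\to0$.** Let $R_{n,N}$ have the constant first expert and two independent blocks, of sizes $n$ and $N$, with one deviator each. For $N\ge n$, averaging over subsets of the first block as above gives
$$H(R_{n,N})\le H(R_{N,N}).$$
In $R_{N,N}$, condition on the difference of the two deviators' positions modulo $N$. The second block becomes a permuted copy of the first. Each conditional law is thus a cloning of $R_N$, and each block member still deviates with probability $1/N$. By (10), $H(R_{N,N})\le\kappa_N+\zeta$ for $N\ge n_0$. Since $\zeta$ was arbitrary,
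$$\limsup_{N\to\infty}H(R_{n,N})\le\kappa.$$

On the other hand, $R_{n,N}=Q^{[N]}$, where $Q$ is $R_n$ with an added expert constantly equal to $b$. Every outcome of this $Q$ falls in the third case of (9). Therefore (8) gives
$$H(R_{n,N})-m_N\longrightarrow\kappa_n.$$
It follows that $\limsup_Nm_N\le\kappa-\kappa_n$ for every $n$. Since $m_N\ge0$, we have $m_N\to0$.

**Step 5: absorbing the remainder.** For an arbitrary $Q\in\Delta_{J+1}$ with marginal $P$, (7)–(9) now give
$$H(Q)\le H(P)+\sum_{y,b}\kappa(y,b)\,Q(Y=y,\ t_1=\dots=t_J=1-b,\ t_{J+1}=b).$$
For every panel size, define $\beta(y,t)=\kappa(y,b)$ if all entries of $t$ equal $1-b$, and $\beta(y,t)=0$ if $t$ is not constant. The sum above equals $\mathbb E_P\beta-\mathbb E_Q\beta$.

Cloning does not change $\beta$. The equivalent surrogate $\Phi+\beta$ therefore satisfies (1), and deleting an expert never lowers its Bayes risk. Since $P^\varphi$ is a cloning of the marginal of $P$ on the range of $\varphi$, this proves (4). ∎

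### D.2 The Examples of Redundancy

For a duplicate, map its index to its twin and fix all other indices.

For a nested panel with $\alpha_1>\dots>\alpha_J$, draw $V$ uniformly from $(\alpha_J,\alpha_1)$, independently of the outcome. Set $\varphi(i)=1$ if $V\le\alpha_i$, and $\varphi(i)=J$ otherwise. When $U\le\alpha_J$ or $U>\alpha_1$, the pattern is unchanged. Otherwise it becomes $(\mathbf 1\{V\le\alpha_i\})_i$, which has the original conditional law. Thus $P=\mathbb EP^\varphi$, and experts $2,\dots,J-1$ are redundant. Experts $1$ and $J$ are not, because their utilities are not averages of the others.

If $P$ has full support and $\varphi$ omits $j$, the event that all correctness bits agree is strictly more likely under $P^\varphi$ than under $P$. Hence $P$ is not a mixture of such laws.

### D.3 Proof of Theorem 13

**(a)** Use the normalization of Theorem 11, and let $P_{-j}$ be the marginal without expert $j$. Write $P=\sum_\varphi w_\varphi P^\varphi$, with every $\varphi$ avoiding $j$. Concavity and (4) give
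$$H(P_{-j})\ge H(P)\ge\sum_\varphi w_\varphi H(P^\varphi)\ge H(P_{-j}).$$
Choose $i$ with $\alpha_i(P)\ne\alpha_j(P)$, and obtain $Q$ from $P$ by replacing expert $j$ with a copy of $i$. By (1), $H(Q)=H(P_{-j})$.

Every law in $[P,Q]$ has marginal $P_{-j}$, so its Bayes risk is at most $H(P_{-j})$ by (4). Concavity gives the reverse inequality. Thus $H$ is constant on a segment along which $\alpha_j$ changes.

**(b)** Enumerate all pairs $(k_l,f_l)$, $l\ge1$, with $k_l\ge1$ and $f_l:O_{k_l}\to\mathbb Q$. An output consists of an L2D action $a$ and, for each $l$, a map $\varphi_l:[k_l]\to[J]$ and a law $v_l\in\Delta_{k_l}$. With $\ell_\perp$ the defer loss, define
$$\Phi=\ell_\perp(a;o)+\sum_l\omega_l\Big[\|v_l\|_2^2-2v_l(o\circ\varphi_l)-f_l(o\circ\varphi_l)\Big],\qquad\omega_l=\frac{2^{-l}}{k_l(2+\|f_l\|_\infty)}.$$
The series converges uniformly, and its terms are minimized separately. In particular, the surrogate excess is at least the defer regret of $a$, which gives Bayes consistency.

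Put $g_l(R)=\|R\|_2^2+\langle f_l,R\rangle$. The $l$th bracket has expectation $\|v_l-P^{\varphi_l}\|_2^2-g_l(P^{\varphi_l})$. Hence
$$H(P)=H_\perp(P)-\sum_l\omega_l\max_\varphi g_l(P^\varphi).$$

*Robustness.* Cloning leaves each set $\{P^\varphi:\varphi:[k_l]\to[J]\}$ unchanged, so (1) holds. Suppose $Q$ extends $P$ by experts that each disagree with their original with probability at most $\varepsilon$. Extend $\rho$ by the identity on $[J]$. A union bound gives
$$\|Q^\varphi-P^{\rho\circ\varphi}\|_1\le2k_l\varepsilon.$$
The function $g_l$ is $(2+\|f_l\|_\infty)$-Lipschitz in $\ell_1$. Therefore
$$|H(Q)-H(P)|\le\varepsilon+\sum_l2^{-l}\cdot2\varepsilon=3\varepsilon.$$
This applies conditionally on any trunk. Every trunk's risk thus moves by at most $3\varepsilon$, which proves robustness.

*Identification.* Suppose $j$ is not redundant under $P$. Strict separation and rescaling give a rational $f$ with $\langle f,P\rangle>\langle f,P^\varphi\rangle+1$ for every $\varphi:[J]\to[J]\setminus\{j\}$. Let $l$ index the pair $(J,f)$. Since $\|P^\varphi\|_2^2\le1$, every maximizer of $g_l(P^\varphi)$ has $j$ in its range.

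If $H$ is affine on $[P,Q]$, so is each of its concave summands. A minimizer $(\varphi,v)$ of the $l$th term at the midpoint is then a minimizer at both $P$ and $Q$. This forces $P^\varphi=v=Q^\varphi$, with $j$ in the range of $\varphi$. Hence $\alpha_j(P)=\alpha_j(Q)$. ∎

### D.4 Proof of Corollary 14

The first claim is Theorem 13(a) applied to a nested panel of three experts.

For the second, put $\Phi$ in normal form. It is not clone-robust, so some task $D_1$ and trunks $z_1,z_1'$ have
$$\mathcal E(z_1';D_1)-\mathcal E(z_1;D_1)=e>0,$$
while for each $\varepsilon$ this difference is nonpositive on some $\varepsilon$-extension.

The functionals $\sigma\mapsto\sigma H$ and $\sigma\mapsto\sigma H_\perp$ on $\mathcal M$ are nonzero. If they were proportional, $H$ would be a multiple of $H_\perp$ plus an affine function. It would then be affine on the laws with a fixed deterministic label, contradicting recovery. We can therefore choose $\sigma$ with $\sigma H=-e/2$ and $\sigma H_\perp=2$. Let $D_2$, $z_\pm$ and $s$ realize $\sigma$ as in (5).

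Let $D$ mix $D_1$ and $D_2$ with probabilities $1/(1+s)$ and $s/(1+s)$. Both trunks reveal the branch. On the two branches, $z$ uses $z_1$ and $z_-$, while $z'$ uses $z_1'$ and $z_+$. Then
$$\mathcal E(z';D)-\mathcal E(z;D)=\frac{e}{2(1+s)}>0.$$
Extend the first branch by the near-copies above and the second by the corresponding exact copies. The surrogate difference becomes at most $-e/(2(1+s))$. The defer-risk difference is at least $(-1+2)/(1+s)$. Take $c=1/(1+s)$. ∎

## E Limitations

The results concern population risks with unrestricted heads, and we report no experiments. The negative results apply to per-sample losses. They do not cover procedures that first estimate expert similarities from a dataset and then reweight the loss, and Theorem 11 uses an unbounded number of near-copies. The two rank bounds differ by $J$. The tree surrogate requires an inner optimization, and the surrogate of Theorem 13(b) is an existence construction with infinitely many outputs.
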